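# Polylogarithmically Many Pricing Experiments Identify Random Utility Demand with Bounded Elasticities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of $n$ products can post a price vector and record every product's market share. We ask how many such experiments are needed to learn demand when its functional form is unknown. Consumers have unit demand, quasi-linear utilities, and an arbitrary joint distribution of valuations. We assume that ties have probability zero and that own-price elasticities are bounded on the window of prices under study. For any fixed tolerance and elasticity bound, we show that $(\log n)^{O(1)}$ adaptive experiments, with shares measured to inverse-polynomial accuracy, recover demand uniformly over the window. They therefore yield globally near-optimal prices under arbitrary side constraints, without separability, sparsity or concavity. The main step is to learn any nonnegative tensor of fixed order, in cut norm, from polylogarithmically many tensor-vector products. We also show that general representative consumer models require exponentially many experiments, and that the required measurement accuracy cannot be one fixed power of $n$ for all tolerances. Our bounds are asymptotic and concern the number of experiments, not running time.

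*Key words:* Random Utility, Representative Consumer Model, Data-Driven Pricing, Identification, Sample Complexity

## 1. Introduction

Retailers learn about demand by changing prices and watching sales. A single price vector can be shown to many customers, but only a few different vectors can be tried in a season. Can a short sequence of price vectors and aggregate market shares determine how a large catalog should be priced?

Yan et al. (2022) approach this question through a representative consumer whose perturbation function is separable across products. Under regularity conditions, they identify that function to tolerance $O(\epsilon)$ from $(n+1)^{\lceil1/\epsilon^2\rceil}$ suitably placed experiments. Their aim is to avoid model misspecification, yet separability is itself a specification. The mixed logit and nested logit markets in their numerical studies generally violate it, and for nonseparable demand they propose a local search heuristic.

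Without separability, the problem appears much larger. An experiment returns $n$ numbers, while first-order substitution effects alone involve about $n^2$ unknowns. Global optimization also depends on higher-order interactions. We show that random utility and bounded elasticities nevertheless reduce the number of experiments to a power of $\log n$.

### 1.1. Random Utility and the Representative Consumer

There are products $1,\ldots,n$ and an outside option $0$. Prices are $p=\bar p-q$, where the discount vector $q$ lies in the *window* $Q=[0,1]^n$. Thus the common width of the price ranges is our unit of money. A consumer draws valuations $v\in(\mathbb R\cup\{-\infty\})^n$ from an unknown joint distribution and chooses an option that maximizes $v_j-p_j$. We set $v_0=\bar p_0=q_0=0$. A positive random price coefficient is absorbed into $v$ by dividing each consumer's utility by it.

Let $x(q)=(x_1(q),\ldots,x_n(q))$ be the market shares. Define a consumer's *gap* for option $j$, and the surplus created by the discounts, as

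$$r_j=\max_{0\le i\le n}(v_i-\bar p_i)-(v_j-\bar p_j),\qquad W(q)=\mathbb E\max_{0\le j\le n}(q_j-r_j). \tag{1}$$

The function $W$ is convex. In the absence of ties, $\nabla W=x$, so $x(q)$ solves a representative consumer's problem (cf. Hofbauer and Sandholm 2002):

$$\max_{x\ge0,\ \sum_jx_j\le1}\ q\cdot x-C(x),\qquad\text{where } C(x)=\max_{q'\in Q}\{q'\cdot x-W(q')\}. \tag{2}$$

Our contributions are as follows.

- For tie-free random utility models with bounded own-price elasticities, we recover $W$, $C$ and $x$ to any fixed tolerance from $(\log n)^{O(1)}$ adaptive experiments of inverse-polynomial accuracy (Theorem 1). This gives near-optimal prices under any constraints within the window (Corollary 1).
- We prove that a nonnegative tensor of fixed order can be learned in cut norm from polylogarithmically many tensor-vector products (Theorem 2).
- We show that model (2) with a general convex $C$ requires $e^{\Omega(n)}$ exact experiments, even for substitutes with bounded elasticities (Proposition 1). We also show that the exponent of the measurement accuracy must grow as the tolerance shrinks (Proposition 2).

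Section 2 reviews related work. Section 3 states the main result, Section 4 develops the experimental design, and Section 5 gives the lower bounds. Proofs of the lemmas and propositions are in Appendix A.

## 2. Literature Review

### 2.1. Learning Demand from Experiments

Logarithmic designs are known for structured demand. Li et al. (2015) use $O(\log n)$ price experiments to estimate a cross-elasticity matrix under sparsity conditions. Yu et al. (2026) identify the nests of a nested logit model from $O(\log n)$ assortments. Roth et al. (2016) maximize profit from revealed preferences under homogeneity and concavity conditions. Teng and Wang (2025) study pricing queries for independent valuations.

For general populations, the known bounds are larger. Goldberg et al. (2020) recover a finite population of unit-demand consumers with a number of demand queries that grows with the product of catalog size and population size. Chierichetti et al. (2024) learn an arbitrary random utility model on all assortments, using exponentially many queries to assortments of size about $\sqrt n$. Their problem has no elasticity bound and is not solved by our result. To our knowledge, no earlier bound sublinear in $n$ covers uniform identification even for mixed logit with an unrestricted mixing distribution.

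Our measurement of gaps through simultaneous price changes is related to the welfare identities of Bhattacharya (2015).

### 2.2. Sketching and Subsampling

Graphs and hypergraphs can be sparsified from linear sketches that sample individual edges (Ahn et al. 2012, Khanna et al. 2024). A pricing experiment cannot do this, because it acts on products rather than on tuples of products. For graph Laplacians, polylogarithmically many matrix-vector products suffice (Jambulapati et al. 2023). We know of no corresponding result for tensors of higher order.

We borrow several tools. These are the cut norm (Frieze and Kannan 1999), vertex sampling for constraint satisfaction (Alon et al. 2003, Barak et al. 2011), low gradient complexity (Chatterjee and Dembo 2016), and transference by convex duality (Conlon and Gowers 2016). We also use color coding (Alon et al. 1995) and the heavy-hitter sketch of Ganguly and Majumder (2007). Proposition 2 adapts the planted parity construction (cf. Feldman et al. 2018).

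## 3. Pricing with a Random Utility Model

An experiment posts some $q\in Q$, which may depend on earlier observations. We make three assumptions.

**Assumption 1.** At each $q\in Q$, the consumer's best option is unique with probability one.

**Assumption 2.** For a known $\Lambda\ge1$, we have $x_j(q+te_j)\le e^{\Lambda t}x_j(q)$ whenever $j\ge1$, $t\ge0$, and both points are in $Q$.

**Assumption 3.** An experiment reports each share with error at most $\tau$. The errors may depend arbitrarily on the past.

Assumption 2 holds with $\Lambda=1$ if, for example, own-price elasticities are at most 5 and the window is at most 20% of every price. Assumptions 1 and 2 hold for every mixed logit model whose price coefficient is positive and at most $\Lambda$ in our units, whatever its mixing distribution.

**Theorem 1.** *Let $n\ge2$ and $\epsilon\in(0,1/2]$. There are a number $c$, bounded by a polynomial in $e^\Lambda/\epsilon$, and a randomized adaptive design with the following property. Under Assumptions 1 to 3 with $\tau\le n^{-c}$, the design runs at most $(\log_2 2n)^c$ experiments. With probability at least $0.9$, it returns $\hat W$ and $\hat x$ such that*

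$$\sup_{q\in Q}|\hat W(q)-W(q)|\le\epsilon,\qquad \sup_{q\in Q}\|\hat x(q)-x(q)\|_1\le\epsilon .$$

Let $w$ be the cost vector, and let $\bar m$ bound the absolute margins $|\bar p_j-q_j-w_j|$ on the window.

**Corollary 1.** *Suppose the two bounds of Theorem 1 hold. For any nonempty constraint set $\Omega\subseteq Q$, a point that maximizes $(\bar p-q-w)\cdot\hat x(q)$ over $\Omega$ to within $\epsilon\bar m$ has true profit within $3\epsilon\bar m$ of the optimum over $\Omega$. Replacing $W$ by $\hat W$ in (2) recovers $C$ within $\epsilon$.*

*Proof:* Estimated and true profits differ by at most $\epsilon\bar m$ at every point. A uniform change of $\epsilon$ in $W$ changes the supremum in (2) by at most $\epsilon$. Q.E.D.

*Remark 1.* Our class and that of Yan et al. (2022) overlap, but neither contains the other. Their identification concerns the whole simplex of shares, whereas ours concerns a price window.

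We use Assumption 2 through the following facts. Call $X=\{j\ge1:r_j<1\}$ the consumer's *consideration set*.

**Lemma 1.** *Under Assumptions 1 and 2:*

(i) $\mathbb E|X|\le e^\Lambda$.

(ii) $\sum_{j\ge1}\Pr(a\le r_j<b)\le\Lambda e^\Lambda(b-a)$ *for* $0<a<b\le1$.

(iii) $\|x(q)-x(q')\|_1\le2\Lambda\|q-q'\|_\infty$ *on* $Q$.

## 4. A Data-Driven Approach to Identification

By Lemma 1(i), most consumers consider few products. The distribution of their consideration sets is therefore described by nonnegative tensors of bounded order. We first show how to learn such tensors, and then how pricing experiments supply the necessary queries.

### 4.1. Learning a Nonnegative Tensor

A tensor of order $k$ is an array $T$ on $V_1\times\cdots\times V_k$. We call $V_l$ a *mode* and its elements *vertices*. For $u=(u_1,\ldots,u_k)$, write

$$T(u)=\sum_{j}T(j_1,\ldots,j_k)\prod_l u_l(j_l).$$

Let $\partial_lT(u)\in\mathbb R^{V_l}$ be the gradient with respect to $u_l$, which does not depend on $u_l$. Let $\mathcal U$ be the set of $u$ with all entries in $[-1,1]$. A *sign point* has all entries $\pm1$.

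The cut norm is $\|T\|=\max_{u\in\mathcal U}|T(u)|$, and it is attained at a sign point. The sum of the absolute entries is $|T|$.

Suppose $0\le T\le T^+$ entrywise, with both tensors unknown. A *query* specifies a mode $l$ and indicator vectors $u_a$ for $a\ne l$. It returns a vector $y$ with

$$\partial_lT(u)\le y\le\partial_lT^+(u). \tag{3}$$

Subject to (3), answers may depend arbitrarily on the past. Exact tensor-vector products correspond to $T^+=T$.

**Theorem 2.** *Let $d,\lambda\ge2$ be integers and $\eta\in(0,1/2]$. Put*

$$A=40d\,16^d\lambda^2,\qquad \operatorname{err}(T)=\eta|T^+|+|T^+-T|.$$

*For tensors of order $k\le d$ with at most $2^\lambda$ vertices per mode, a randomized algorithm makes $(d\lambda/\eta)^{O(d^4)}$ queries and returns a tensor $\hat T$ with*

$$\mathbb E\|T-\hat T\|\le A^{k-1}\operatorname{err}(T).$$

The proof is by induction on $k$. For $k=1$, one query suffices. For the rest of this subsection, let $k\ge2$ and assume the result for order $k-1$.

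We temporarily allow query vectors with nonnegative integer entries, and convert them to indicators at the end. We may then restrict $T$ to a *box* (a product of subsets of the modes), sum out a mode, or multiply by nonnegative integer vertex weights. The same operation is always applied to $T^+$. A query to the resulting tensor costs one query to $T$.

Let $\bar\kappa$ be the least power of two that is at least $12d/\eta^3$, and set

$$\theta=\frac{\eta}{9d\bar\kappa^d},\qquad \rho=\frac{\theta^2}{3d^2\lambda},\qquad D=\left\lceil\frac{36d^2}{\theta^2\rho^d}\right\rceil,\qquad K=\left\lceil\frac{d^2D}{\eta}\right\rceil. \tag{4}$$

Then $\bar\kappa\le\theta^{-2}\le D\le K=(d\lambda/\eta)^{O(d^2)}$.

**Splitting.** Write $T_{ab}$ for the marginal of $T$ on modes $a$ and $b$, and $m_a$ for the marginal of $T^+$ on mode $a$. Where one coordinate nearly determines another, we can reduce the order. The next lemma separates that part from a diffuse remainder.

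**Lemma 2.** *Using $(K\lambda)^{O(1)}$ queries and at most $d^2K^d$ runs of the order $k-1$ algorithm, we can write $T=H+L$ and find a tensor $\hat H$ such that:*

(i) $\mathbb E\|H-\hat H\|\le3A^{k-2}\operatorname{err}(T)$.

(ii) *$L$ is the restriction of $T$ to a known union of at most $K^d$ disjoint boxes.*

(iii) *$L_{ab}(i,j)\le(2/D)\min\{m_a(i),m_b(j)\}$ for all $a\ne b$.*

(iv) *$L=0$ if some mode has at most $D$ vertices.*

**Thinning.** Let $\kappa\le N$ be powers of two, and suppose $|V_l|\le N$. We *thin mode $l$ by the factor $\kappa$* as follows.

1. Query the marginal of $T$ on mode $l$, obtaining $\hat m_l$.
2. Give multiplier 1 to the $N/\kappa$ vertices with the largest $\hat m_l$, or to all vertices if there are fewer.
3. Place the other vertices in at most $N/\kappa$ blocks of $\kappa$ slots, allowing empty slots.
4. Independently in each block, choose one slot uniformly. Its vertex gets multiplier $\kappa$, and the rest of the block gets 0.

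Every multiplier has mean one, and at most $2N/\kappa$ are nonzero. Different modes are thinned independently, and unthinned modes have multiplier 1. We write $\xi$ for the multipliers and $\xi u$ for the entrywise product. Applying $\xi$ to a tensor preserves $\operatorname{err}$ in expectation.

A finite set $\mathcal C\subset\mathbb R^{V_l}$ is a *$\beta$-cover for mode $l$ of $L$* if, at every sign point $u$, the gradient $\partial_lL(u)$ is within $\ell_1$ distance $\beta$ of a member of $\mathcal C$. A small cover lets us move any input onto the surviving vertices.

**Lemma 3.** *Let $0\le L\le T$. Suppose the modes in a set $I$ have at most $N$ vertices each and are thinned by the factor $\kappa$. For $l\in I$, let $\mathcal C_l$ be a $\beta_l$-cover for mode $l$ of $L$, fixed before the multipliers are drawn, with $\ln(2|\mathcal C_l|)\le s$. Then there is a map $u\mapsto u'$ from $\mathcal U$ to $\mathcal U$ such that*

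$$\mathbb E\sup_{u\in\mathcal U}|L(u)-L(\xi u')|\le3\kappa^d\sum_{l\in I}\Big(\beta_l+|T^+|\sqrt{s/N}\Big). \tag{5}$$

*The map acts on each mode separately and is the identity outside $I$. It is computed from the covers and the thinning alone.*

**Lemma 4.** *Let $L$ be given by Lemma 2, and let $N>D$. Suppose that all modes, with at most one exception outside $I$, have at most $N$ vertices. For any $\kappa\le\bar\kappa$, there exist covers for which the right side of (5) is at most $\eta|T^+|$.*

The covers in Lemma 4 depend on the unknown tensor. We must still find usable covers without first learning it.

**Descent.** Suppose the modes in a nonempty set $I$ have at most $N\le2^\lambda$ vertices, where $N$ is a power of two. A *descent on $I$* starts with $T_0=T$ and $N_0=N$. Step $t$ has two parts.

1. Apply Lemma 2 to obtain $T_t=H_t+L_t$ and $\hat H_t$. If $N_t\le D$, stop and set $t^*=t$. In that case $L_t=0$.
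2. Otherwise, thin the modes in $I$ by the factor 4, with multipliers $\xi_t$. Define $T_{t+1}(u)=T_t(\xi_tu)$ on the surviving vertices, and put $N_{t+1}=N_t/2$.

There are at most $\lambda$ steps, and $\mathbb E\operatorname{err}(T_t)=\operatorname{err}(T)$. For any inputs $u^0,\ldots,u^{t^*}$, telescoping gives

$$T(u^0)=\Gamma+\sum_{t<t^*}\big[L_t(u^t)-L_t(\xi_tu^{t+1})\big], \tag{6}$$

where

$$\Gamma=\sum_{t\le t^*}H_t(u^t)-\sum_{t<t^*}H_t(\xi_tu^{t+1}).$$

Define $\hat\Gamma$ by replacing each $H_t$ with $\hat H_t$. Since the multipliers are at most 4, Lemma 2(i) yields

$$\mathbb E\sup|\Gamma-\hat\Gamma|\le3(1+4^d)\lambda A^{k-2}\operatorname{err}(T)\le4^{d+1}\lambda A^{k-2}\operatorname{err}(T). \tag{7}$$

The supremum is over all sequences of inputs with entries in $[-1,1]$.

To evaluate $T(u^0)$, we need a sequence that makes the brackets in (6) small. To build a cover, it is enough that such a sequence exists, because we can list all sequences on a grid. This gives the next lemma.

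**Lemma 5.** *Suppose every mode other than $l$ has at most $M\le2^\lambda$ vertices, where $M$ is a power of two. One descent produces a set $\mathcal C$ with $\ln(2|\mathcal C|)\le6dM/\eta$ and*

$$\mathbb E\sup_{u\in\mathcal U}\min_{\phi\in\mathcal C}\|\partial_lT(u)-\phi\|_1\le5\cdot4^d\lambda A^{k-2}\operatorname{err}(T).$$

*Proof of Theorem 2:* Run a descent on all modes with $N=2^\lambda$. At each step $t<t^*$, before drawing $\xi_t$, construct a cover for each mode $l$ of $L_t$ as follows.

Draw an auxiliary thinning of $T_t$ by the factor $\bar\kappa$ on all modes except $l$. Apply its multipliers to $L_t$, obtaining $L'$. By Lemmas 3 and 4, each gradient $\partial_lL_t(u)$ is close in $\ell_1$ to a gradient $\partial_lL'(u')$. The largest distance has expectation at most $\eta|T_t^+|$. Here we use that $u'$ outside mode $l$ does not depend on $u_l$.

We can query $L'$ by Lemma 2(ii), and $\mathbb E\operatorname{err}(L')\le\operatorname{err}(T_t)$. Apply Lemma 5 to $L'$ with $M=2N_t/\bar\kappa$. This gives a *known* $\beta_l$-cover $\mathcal C_l$ for mode $l$ of $L_t$. Conditional on $T_t$ and $T_t^+$,

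$$\ln(2|\mathcal C_l|)\le\frac{12dN_t}{\eta\bar\kappa}\le\eta^2N_t,\qquad \mathbb E\beta_l\le(5\cdot4^d\lambda A^{k-2}+1)\operatorname{err}(T_t).$$

Now draw $\xi_t$. Lemma 3, with these covers and $\kappa=4$, gives a computable map $u^t\mapsto u^{t+1}$. The supremum of the absolute value of bracket $t$ in (6) then has expectation at most

$$3d\,4^d(5\cdot4^d\lambda A^{k-2}+2)\operatorname{err}(T)\le18d\,16^d\lambda A^{k-2}\operatorname{err}(T).$$

For any $u^0$, apply these maps successively and evaluate $\hat\Gamma$. By (6) and (7), the resulting function approximates $T$ with expected uniform error at most $19d\,16^d\lambda^2A^{k-2}\operatorname{err}(T)$. Let $\hat T$ be a tensor closest to this function in maximum error over sign points. This at most doubles the error, which proves the accuracy bound.

It remains to count queries. There is one descent on $T$, and there are at most $d\lambda$ auxiliary descents. Each auxiliary query costs at most $K^d$ queries to $T$. The counts therefore satisfy $\mathsf Q_k\le(K\lambda)^{O(d)}\mathsf Q_{k-1}$, so $\mathsf Q_d\le(d\lambda/\eta)^{O(d^4)}$.

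At each order, a vertex weight grows by a factor of at most $4^\lambda\bar\kappa\,4^\lambda\le2^{5\lambda}$, since auxiliary thinning occurs only when $\bar\kappa\le D<2^\lambda$. Query entries are thus at most $2^{5d\lambda}$. Binary expansion expresses each query as a nonnegative combination of at most $(5d\lambda+1)^d$ indicator queries. This preserves (3) and the stated count. Q.E.D.

### 4.2. From Market Shares to Tensors

Fix integers $d\ge2$, $G\ge1$ and $B\ge d(d+1)$. Choose $h>0$ so that $1/(Gh)$ is an integer of size at least 4. Assign each product independently and uniformly to one of $B$ *buckets*.

For $g=1,\ldots,G$, define a *core* $J_g$ and a *hull* $J_g^+$ by

$$J_g=\Big[\frac{g-1}{G}+h\mathbf 1_{\{g>1\}},\ \frac gG-2h\Big),\qquad J_g^+=\Big[\frac{g-1}G,\ \frac gG-h\Big).$$

Put $\tau'=2^d\tau/h$. For every $1\le k\le d$, every choice of nonempty buckets $b_1<\cdots<b_k$, and every $(g_1,\ldots,g_k)$, we define two tensors. Their $l$th mode is bucket $b_l$. With $S_0$ denoting the products outside these $k$ buckets, set

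$$T(j)=\Pr\big(X=\{j_1,\ldots,j_k\},\ r_{j_l}\in J_{g_l}\ \forall l\big),$$

$$T^+(j)=\Pr\big(r_{j_l}\in J^+_{g_l}\ \forall l,\ \ r_i>1-h\ \forall i\in S_0\big)+2\tau'.$$

Then $0\le T\le T^+$. Summing over all these tensors gives $\sum|T|\le1$.

**Lemma 6.** *Under Assumptions 1 to 3, a query (3) to any of these pairs, in any mode, can be answered with at most $2^d/h$ experiments. Moreover,*

$$\mathbb E\sum|T^+-T|\le\frac{2d^3}{B}+3Gh\Lambda e^\Lambda+4\tau'(nG)^d, \tag{8}$$

*where the expectation is over the bucket assignment.*

Quasi-linearity is essential in this lemma. It lets us observe the same group of consumers through the sales of any one of the products they consider. This gives access to every mode.

### 4.3. Recovering Demand

*Proof of Theorem 1:* Set

$$\zeta=\frac{\epsilon^2}{640\Lambda},\qquad G=\lceil4/\zeta\rceil,\qquad d=\lceil4e^\Lambda/\zeta\rceil,\qquad \lambda=\max\{2,\lceil\log_2n\rceil\},\qquad \eta=\frac{\zeta}{16A^d}.$$

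Take $B=\lceil6d^3/\eta\rceil$, and then the largest admissible $h$ and $\tau$ for which each term in (8) is at most $\eta/3$. Apply Theorem 2 to every tensor of Section 4.2. The expected sum of their $\operatorname{err}$ values is at most $\eta(1+\eta)+\eta\le3\eta$.

Call a consumer *clean* if $|X|\le d$, the products in $X$ occupy distinct buckets, and all their gaps lie in cores. By Lemma 1, the probability of not being clean, averaged over the bucket assignment, is at most

$$e^\Lambda/d+d^2/B+3Gh\Lambda e^\Lambda\le\zeta/4+\eta.$$

A clean consumer with $X\ne\emptyset$ is counted in exactly one entry of one tensor $T$. A consumer with $X=\emptyset$ gains no surplus, and no consumer gains more than 1.

Rounding a clean consumer's gaps up to $g_l/G$ changes her surplus by at most $1/G$. After rounding, the consumers counted in $T$ contribute

$$\sum_jT(j)\max\Big\{0,\ \max_l\,(q_{j_l}-g_l/G)\Big\}=\int_0^1\big[T(\mathbf 1)-T(u^{q,t})\big]\,dt,$$

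where $u_l^{q,t}(j)=\mathbf 1\{q_j-g_l/G\le t\}$. Define $\hat W(q)$ by summing these integrals with $\hat T$ in place of $T$. Each replacement costs at most $2\|T-\hat T\|$, so

$$\mathbb E\sup_Q|\hat W-W|\le\zeta/4+(\zeta/4+\eta)+6A^d\eta\le\zeta.$$

By Markov's inequality, the uniform error is at most $10\zeta\le\epsilon$ with probability at least $0.9$. Assume this event holds.

To recover demand, let $\nu=\epsilon/(8\Lambda)$, and let $\tilde q$ be $q$ clipped to $[\nu,1-\nu]^n$. Choose $\hat x(q)$ to minimize, over $y\in\mathbb R^n$,

$$\max_{u\in\{\pm1\}^n}\big|\hat W(\tilde q+\nu u)-\hat W(\tilde q)-\nu\,y\cdot u\big|.$$

By Lemma 1(iii), the choice $y=x(\tilde q)$ has value at most $20\zeta+\Lambda\nu^2$. Hence $\nu\|\hat x(q)-x(\tilde q)\|_1\le40\zeta+2\Lambda\nu^2$. Applying Lemma 1(iii) once more gives

$$\|\hat x(q)-x(q)\|_1\le40\zeta/\nu+4\Lambda\nu=\epsilon.$$

Finally, $1/\eta$, $B$ and $1/h$ are all $\lambda^{O(d^2)}$. The number of experiments is at most

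$$d(BG)^d\cdot(d\lambda/\eta)^{O(d^4)}\cdot2^d/h=\lambda^{O(d^6)}.$$

Since $\lambda\le\log_22n\le n$, the permitted error $\tau$ is at least $n^{-O(d^2)}$. We can therefore take $c=O(d^6)$, where $d=O(\Lambda e^\Lambda/\epsilon^2)$. Q.E.D.

## 5. Limits of Pricing Experiments

We now examine the hypotheses of Theorem 1 through a promotion problem. Let $n$ be even, and pair product $2i-1$ with product $2i$. The margins are $1-q_j$. The set $\Omega_0$ consists of the vectors in $\{0,1\}^n$ that discount exactly one product in each pair. Both propositions allow randomized adaptive designs and experiments anywhere in $Q$.

The first result shows that random utility cannot be replaced by the representative consumer model alone. In particular, no local search method can have a comparable global guarantee for general $C$.

**Proposition 1.** *Consider representative consumer models with a convex perturbation function, gross substitutes on $Q$, and Assumption 2 with $\Lambda=1$. Suppose a design finds, in every such model, a point of $\Omega_0$ with profit loss below $1/128$ with probability at least $1/2$. Then it needs at least $\frac12e^{n/16}-1$ experiments, even with exact shares.*

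The second result shows that the accuracy exponent must depend on $\epsilon$.

**Proposition 2.** *For every $c>0$ there is an $\epsilon>0$ such that the following holds for all large even $n$. No design with at most $n^c$ experiments and $\tau=n^{-c}$ finds an $\epsilon$-optimal point of $\Omega_0$, with probability at least $1/2$, in every mixed logit market satisfying Assumptions 1 and 2 with $\Lambda=1$.*

*Remark 2.* Assumptions 1 and 2 cannot simply be dropped. Take a single consumer with $v_1-\bar p_1=1$ and unknown $v_j-\bar p_j\in\{1/2,1\}$ for $j\ge2$, and break ties by index. An experiment has at most $n$ outcomes. Demand at $q=e_j/4$ reveals $v_j$, so uniform identification must distinguish $2^{n-1}$ markets. This requires $\Omega(n/\log n)$ experiments.

## 6. Concluding Remarks

For random utility demand without ties and with bounded elasticities, the number of accurately measured price vectors needed to price a catalog grows at most polylogarithmically with its size. The seller need not know the number of consumer types, the product attributes, or the substitution pattern. Within this class, the risk of misspecification can be removed without an experiment for each product.

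The result has three limitations. Our exponent is far too large for practical use. The saving is in distinct price vectors, while each share must be measured accurately. The algorithm also takes exponential time, and unit-demand pricing is APX-hard even with known valuations (Guruswami et al. 2005). Whether the logarithmic factors can be removed, and whether a nonadaptive design can attain a similar bound, remain open.

## Appendix A: Proofs

### Proof of Lemma 1

Every consumer has an option with gap zero. Consequently, a product $j$ with $q_j>0$ is her unique best option exactly when

$$r_j<q_j\quad\text{and}\quad q_j-r_j>q_i-r_i\ \text{ for all } i\ne j\text{ with }q_i>0. \tag{9}$$

Thus $\Pr(r_j<t)=x_j(te_j)\le e^\Lambda x_j(0)$ for $0<t\le1$. Summing at $t=1$ proves (i). Also,

$$x_j(be_j)-x_j(ae_j)\le\big(1-e^{-\Lambda(b-a)}\big)x_j(be_j)\le\Lambda(b-a)e^\Lambda x_j(0),$$

and summing proves (ii).

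When only $q_j$ increases, every consumer who switches moves to $j$. A change of size $t$ in $q_j$ therefore changes $x$ in $\ell_1$ by at most $2\Lambda t$ times the larger of the two values of $x_j$.

Now suppose $\|q-q'\|_\infty\le t$, and change the coordinates one at a time. At every intermediate point, the share of $j$ is at most $x_j(q)+2n\Lambda t$. The total change is therefore at most $2\Lambda t+4n^2\Lambda^2t^2$. Subdividing the segment from $q$ to $q'$ removes the quadratic term and proves (iii). Q.E.D.

### Proof of Lemma 2

*Finding large entries.* Fix an ordered pair of modes $a\ne b$, and label $V_b$ by $1,\ldots,|V_b|$. For each of the first $D\lambda$ primes and each residue class, query mode $a$. Use the indicator of that class in mode $b$ and all-one vectors elsewhere. This takes $(D\lambda)^{O(1)}$ queries.

Let $Y(i,j)$ be the average, over the primes, of entry $i$ of the answer for the class containing $j$. Two distinct labels are congruent modulo at most $\lambda$ primes, so

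$$T_{ab}(i,j)\le Y(i,j)\le T^+_{ab}(i,j)+m_a(i)/D.$$

Let $\mathcal N_{ab}(i)$ consist of the $D$ vertices $j$ with the largest $Y(i,j)$, or of all of $V_b$ if $|V_b|\le D$. For $j\notin\mathcal N_{ab}(i)$,

$$T_{ab}(i,j)\le\frac1D\sum_{j'\in\mathcal N_{ab}(i)}Y(i,j')\le\frac{2m_a(i)}D. \tag{10}$$

*Forming the split.* Next, color all vertices independently and uniformly with $K$ colors. Say that $(a,b)$ *flags* a tuple $j$ if some member of $\mathcal N_{ab}(j_a)$ has the color of $j_b$. Let $H$ and $L$ be the restrictions of $T$ to flagged and unflagged tuples, respectively.

An unflagged tuple has $j_b\notin\mathcal N_{ab}(j_a)$ for every ordered pair. Applying (10) in both directions gives (iii). If $|V_b|\le D$, every tuple is flagged, which gives (iv).

Fix the vector $\gamma$ of colors of a tuple. Whether $(a,b)$ flags the tuple now depends only on $j_a$. The unflagged tuples with colors $\gamma$ therefore form a box, proving (ii). After fixing an order on the pairs, the tuples with colors $\gamma$ whose first flag is $(a,b)$ also form a box. These at most $d^2K^d$ boxes partition the flagged tuples.

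*Learning the flagged part.* In one such box, let $\pi(i)$ be the first member of $\mathcal N_{ab}(i)$ with color $\gamma_b$. Restrict $T$ to the box, sum out mode $b$, and learn the resulting tensor of order $k-1$. Lift the estimate back to order $k$ by placing its entries at $j_b=\pi(j_a)$. Let $\hat H$ be the sum of the lifted estimates.

Lifting does not increase the cut norm, because $|u_a(i)u_b(\pi(i))|\le1$. The quantity $\operatorname{err}$ is additive over disjoint boxes and unchanged by summing out a mode. The learning errors thus total at most $A^{k-2}\operatorname{err}(T)$ in expectation.

A flagged tuple has $j_b\ne\pi(j_a)$ only if some vertex of $\mathcal N_{ab}(j_a)\setminus\{j_b\}$ shares the color of $j_b$. For a fixed tuple, this occurs for some pair with probability at most $d^2D/K\le\eta$. Misplaced mass therefore adds at most $2\eta|T|$ to the expected error, proving (i). Q.E.D.

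### Proof of Lemma 3

Put $\mu=|T^+|$ and fix $l\in I$. Every gradient of $L$ on $\mathcal U$ is bounded entrywise in absolute value by $\hat m_l$. We may therefore clip the members of $\mathcal C_l$ to that range without worsening the cover. Let $\mathcal K$ be the convex hull of $\mathcal C_l\cup(-\mathcal C_l)$.

For $u_l\in[-1,1]^{V_l}$, choose $u_l'\in[-1,1]^{V_l}$ to minimize $\max_{\phi\in\mathcal K}\phi\cdot(u_l-\xi_lu_l')$. By the minimax theorem, the minimum equals

$$\max_{\phi\in\mathcal K}\Big[\phi\cdot u_l-\sum_j\xi_l(j)|\phi_j|\Big]\le Z_l:=\max_{\phi\in\mathcal K}\sum_j(1-\xi_l(j))|\phi_j|.$$

To bound $Z_l$, we use symmetrization and two standard inequalities for independent uniform signs $\sigma_b$ (Shalev-Shwartz and Ben-David 2014, Lemmas 26.8 and 26.9). Contraction gives $\mathbb E\sup_y\sum_b\sigma_b|y_b|\le\mathbb E\sup_y\sum_b\sigma_by_b$. Massart's inequality bounds the latter by $\sqrt{2\ln M}\max_y\|y\|_2$ for a set of $M$ vectors or its convex hull.

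Let $i_b$ be the slot selected in block $b$, and give empty slots the value zero. Then

$$\mathbb EZ_l\le2\kappa\,\mathbb E\max_{\phi\in\mathcal K}\sum_b\sigma_b|\phi_{i_b}|\le2\kappa\sqrt{2s}\,\Big(\mathbb E\sum_b\hat m_l(i_b)^2\Big)^{1/2}.$$

The entries of $\hat m_l$ sum to at most $\mu$, so each vertex in a block has $\hat m_l\le\kappa\mu/N$. It is selected with probability $1/\kappa$. The last expectation is thus at most $\mu^2/N$, and $\mathbb EZ_l\le3\kappa\mu\sqrt{s/N}$.

By multilinearity, every gradient on $\mathcal U$ is a convex combination of gradients at sign points. Since $\|u_l-\xi_lu_l'\|_\infty\le2\kappa$, we obtain

$$|\partial_lL(\tilde u)\cdot(u_l-\xi_lu_l')|\le Z_l+2\kappa\beta_l\qquad\text{for all }\tilde u\in\mathcal U.$$

Replace $u_l$ by $\xi_lu_l'$ one mode at a time. The other arguments are bounded by $\kappa$, so each replacement costs at most $\kappa^{d-1}(Z_l+2\kappa\beta_l)$. Summing and taking expectations proves (5). Q.E.D.

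### Proof of Lemma 4

The claim is trivial if $T^+=0$, so normalize $|T^+|=1$. Discard vertices with $m_a(i)=0$. Fix $l\in I$ and a sign point $u$. Let $o$ denote the exceptional mode, if there is one.

Independently retain each vertex $i$ of each mode $a\ne l$ with probability $\pi_a(i)$, where

$$\pi_a(i)=\rho\quad(a\ne o),\qquad \pi_o(i)=\rho\min\{1,Nm_o(i)\}.$$

The expected number retained is at most $d\rho N$. Set $\tilde u_a(i)=u_a(i)/\pi_a(i)$ on retained vertices and zero elsewhere. Then $\partial_lL(\tilde u)$ is an unbiased estimate of $\partial_lL(u)$.

Consider coordinate $j$ of this estimate. The terms from two tuples $t,t'$ are independent unless the tuples agree in some mode other than $l$. When they do agree, the absolute covariance is at most $L(t)L(t')$ times the product of $1/\pi_a(t_a)$ over those modes. Using $1/\pi_o(i)\le\rho^{-1}(1+1/(Nm_o(i)))$, the variance is at most

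$$\rho^{-d}\Bigg[\sum_{a\ne l}\sum_iL_{al}(i,j)^2+\sum_i\frac{L_{ol}(i,j)^2}{Nm_o(i)}\Bigg]\le\frac{2}{D\rho^d}\Big[d\,m_l(j)^2+\frac{m_l(j)}N\Big].$$

The inequality uses both bounds in Lemma 2(iii). The term involving $o$ is absent when there is no exceptional mode.

Take square roots and sum over $j$. Since $|V_l|\le N$ and $\sum_jm_l(j)=1$, the expected $\ell_1$ error is at most

$$\sqrt{\frac2{D\rho^d}}\,(\sqrt d+1)\le\frac{2d}{\sqrt{D\rho^d}}\le\frac\theta3.$$

By Markov's inequality, some outcome has error at most $\theta$ and retains at most $3d\rho N$ vertices. The resulting vector is determined by the retained vertices and their signs. Collecting these vectors over all $u$ gives a $\theta$-cover with

$$\ln(2|\mathcal C_l|)\le1+3d\rho N\ln(2d\,2^\lambda+1)\le1+3d^2\lambda\rho N\le2\theta^2N.$$

The last step uses (4) and $N>D\ge\theta^{-2}$. The right side of (5) is therefore at most $3d\bar\kappa^d(1+\sqrt2)\theta\le\eta$. Q.E.D.

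### Proof of Lemma 5

Run a descent on all modes except $l$, starting with $N=M$. At each step $t<t^*$, Lemmas 3 and 4 show that a map $u^t\mapsto u^{t+1}$ exists for which bracket $t$ in (6) has expected uniform size at most $\eta|T^+|$. We do not compute these maps. They leave $u_l$ unchanged, and their other components do not depend on $u_l$.

Outside mode $l$, the sequence $(u^0,\ldots,u^{t^*})$ has at most $2dM$ entries. Round each of them, with error at most $\eta$, to a fixed grid in $[-1,1]$ of at most $2/\eta$ points. Both $H_t$ and $H_t(\xi_t\,\cdot)$ are nonnegative, and they are bounded entrywise by $T_t$ and $T_{t+1}$, respectively. Rounding therefore changes $\Gamma$ by at most $2d\eta\sum_t|T_t|$, whose expectation is at most $2d\lambda\eta|T|$.

For each sequence on the grid, with a common $u_l$ left free, $\hat\Gamma$ is a known linear function $\phi\cdot u_l$. Let $\mathcal C$ contain all these vectors $\phi$. Then

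$$\ln(2|\mathcal C|)\le\ln2+2dM\ln(2/\eta)\le6dM/\eta.$$

The errors above and the error in (7) are all uniform in $u_l\in[-1,1]^{V_l}$. They therefore bound the $\ell_1$ distance from $\partial_lT(u)$ to $\mathcal C$. Their expected sum is at most

$$(1+2d+4^{d+1}A^{k-2})\lambda\operatorname{err}(T)\le5\cdot4^d\lambda A^{k-2}\operatorname{err}(T).$$

Q.E.D.

### Proof of Lemma 6

*Answering a query.* By symmetry, suppose the output mode is 1. Let $S_1$ be all of bucket $b_1$, and let $S_2,\ldots,S_k$ be the queried subsets. If one of these subsets is empty, answer zero. Put $R_l=\min_{j\in S_l}r_j$ for $l=0,\ldots,k$, with $\min\emptyset=\infty$. For $i\in S_1$, let $E_i$ be the event that $i$ is the unique minimizer in $S_1$.

Give discount $t_l$ to every product in $S_l$, and zero discount to the remaining products. If $t_1>0$, then (9) gives

$$x_i=\Pr\big(E_i,\ R_1<t_1,\ R_l-R_1>t_l-t_1\ \ \forall l\ne1\big).$$

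When $t_l=0$, the condition on $R_l$ follows from $R_1<t_1$ and can be omitted.

Take $I\subseteq\{0,2,\ldots,k\}$ and numbers $a,\alpha_l\in[0,1-h]$. Run one experiment with $t_1=a+h$ and $t_l=\alpha_l+h$ for $l\in I$. Run a second with $t_1=a$ and $t_l=\alpha_l$ for $l\in I$. All other discounts are zero. If $a=0$, omit the second experiment and use zero as its result. For every $i\in S_1$ simultaneously, the difference in shares is

$$\Pr\big(E_i,\ a\le R_1<a+h,\ R_l>\alpha_l+\omega\ \ \forall l\in I\big),\qquad \omega=R_1-a\in[0,h). \tag{11}$$

Always take $0\in I$ and $\alpha_0=1-h$. By inclusion and exclusion over $2^{k-1}$ expressions of the form (11), we can impose

$$\frac{g_l-1}G+\omega<R_l\le\frac{g_l}G-2h+\omega\qquad(l=2,\ldots,k), \tag{12}$$

where the lower bound is omitted if $g_l=1$. Now sum over the intervals $[a,a+h)$ that partition $J_{g_1}$. This uses at most $2^d/h$ experiments, all in $Q$. It measures, with error at most $\tau'$, the probability $y_i$ of the following event: $E_i$ holds, $r_i\in J_{g_1}$, condition (12) holds, and $R_0>1-h+\omega$.

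Condition (12) is implied by $R_l\in J_{g_l}$ and implies $R_l\in J^+_{g_l}$. The condition on $R_0$ is implied by $R_0\ge1$ and implies $R_0>1-h$. Thus the measured event contains each of the disjoint events defining $T(i,j_2,\ldots,j_k)$ with $j_l\in S_l$. It is also contained in the union of the corresponding events in the definition of $T^+$. Hence

$$\partial_1T(u)_i\le y_i\le\partial_1T^+(u)_i-2\tau'.$$

Adding $\tau'$ to each measured value gives (3).

*Bounding the total excess.* All the tensors together have at most $\sum_{k=1}^d(nG)^k\le2(nG)^d$ entries. The constants $2\tau'$ therefore contribute at most the last term of (8).

Fix a consumer, and let $Y=\{i\ge1:r_i\le1-h\}$. She is counted in an entry $T^+(j)$ only if $F=\{j_1,\ldots,j_k\}$ is contained in $Y$ and every member of $Y$ shares a bucket with a member of $F$. Each set $F$ accounts for at most one such entry, because the hulls are disjoint.

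First consider proper subsets $F$ of size $k$, and put $s=|Y|-k\ge1$. The expected number satisfying the bucket condition is at most

$$\binom{k+s}{s}\Big(\frac kB\Big)^s\le\Big(\frac{d(d+1)}B\Big)^s\le\frac{d(d+1)}B.$$

Summing over $k\le d$ gives at most $2d^3/B$.

If $F=Y$, she is also counted in $T(j)$ unless some product has a gap in $[0,1)$ outside the cores. Those gaps lie in intervals of total length at most $3Gh$, none containing zero. By Lemma 1(ii), this has probability at most $3Gh\Lambda e^\Lambda$. Combining the three contributions proves (8). Q.E.D.

### Proof of Proposition 1

Choose $\sigma\in\{\pm1\}^n$ uniformly subject to $\sigma_{2i}=-\sigma_{2i-1}$. Put

$$\chi(q)=\frac1n\sum_j\sigma_jq_j,\qquad \bar q=\frac1n\sum_jq_j.$$

On $Q$ we have $|\chi|\le1/2$, and both extremes are attained in $\Omega_0$. For each fixed $q\in Q$, Hoeffding's inequality gives

$$\Pr(\chi(q)>1/4)\le e^{-n/16}. \tag{13}$$

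Define, on $\mathbb R^n$,

$$W_\sigma(q)=\frac1{8n}\sum_j(2+q_j)^2-\frac{\bar q^2}{16}-\frac{(\chi(q)-1/4)_+^2}{32}.$$

Its gradient is

$$x_j(q)=\frac1n\Big[\frac{2+q_j}4-\frac{\bar q}8-\frac{\sigma_j(\chi(q)-1/4)_+}{16}\Big].$$

The function $W_\sigma$ is continuously differentiable and piecewise quadratic. Since $\sigma\perp\mathbf 1$, its Hessian is at least $I/(8n)$. On $Q$, we have $1/4<nx_j<1$. Thus $x(q)$ is the unique solution of the representative consumer's problem whose perturbation is the convex conjugate of $W_\sigma$.

The cross derivatives are negative, the outside share decreases in each discount, and $\partial x_j/\partial q_j\le1/(4n)\le x_j$. The model therefore has the stated properties.

On $\Omega_0$, profit equals a constant plus $\chi(\chi-1/4)_+/16$. Any point with $\chi\le1/4$ loses $1/128$.

Run the design against the answers obtained by deleting the term in $\sigma$. Its $M$ experiments and its output are then independent of $\sigma$. By (13), all these points satisfy $\chi\le1/4$ except with probability at most $(M+1)e^{-n/16}$. On that event, the run in the true market is identical and fails. Success with probability $1/2$ therefore requires $(M+1)e^{-n/16}\ge1/2$. Q.E.D.

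### Proof of Proposition 2

Use the same $\sigma$ and $\chi$, and fix an even integer $k\ge4$ with $k-1>4c$. A consumer has type $(j_1,\ldots,j_k)\in\{1,\ldots,n\}^k$ with probability

$$n^{-k}\Big(1+\prod_l\sigma_{j_l}\Big).$$

She chooses position $l$, and buys product $j_l$, with probability proportional to $z_{j_l}$, where $z_j=e^{q_j}$. This is a mixed logit market with no outside purchases. It satisfies Assumptions 1 and 2 with $\Lambda=1$.

Let $x^0$ be demand under uniformly distributed types, and put $\psi(y)=n^{-1}\sum_j\sigma_je^{-yz_j}$. The identity $1/Z=\int_0^\infty e^{-yZ}dy$ gives

$$x_i(q)-x_i^0(q)=\frac kn\,\sigma_iz_i\int_0^\infty e^{-yz_i}\psi(y)^{k-1}\,dy. \tag{14}$$

For fixed $q$, Khintchine's inequality gives $\mathbb E|\psi(y)|^{k-1}\le(k/n)^{(k-1)/2}$. Since $1\le z_i\le e$,

$$\mathbb E\|x(q)-x^0(q)\|_1\le ke\,(k/n)^{(k-1)/2}.$$

Let an experiment report $x^0(q)$ whenever Assumption 3 allows it, and $x(q)$ otherwise. Apply Markov's inequality and a union bound along the run that receives only $x^0$. The true run differs from it with probability $O_k(n^{2c-(k-1)/2})=o(1)$. By (13) and symmetry, the output therefore satisfies $|\chi|\le1/4$ with probability $1-o(1)$.

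On $\Omega_0$, profit under $x^0$ is constant, and $\psi(y)=-\chi\,(e^{-y}-e^{-ey})$. Summing (14) over the undiscounted products shows that true profit is this constant plus $\gamma_k\chi^k$, where

$$\gamma_k=k\int_0^\infty e^{-y}(e^{-y}-e^{-ey})^{k-1}\,dy>0.$$

A point with $|\chi|\le1/4$ loses at least $\gamma_k(2^{-k}-4^{-k})>\gamma_k2^{-k-1}$. Taking $\epsilon=\gamma_k2^{-k-1}$ completes the proof. Q.E.D.
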